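\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\rb}{\overline{r}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{The Eluder Dimension Alone:\\ A Structure Theorem for Transition Models\\ and $\sqrt{T}$ Regret for Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

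\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning in an unknown Markov decision process (MDP) drawn from a known family.
Suppose that the rewards, and the one-step predictions of each \emph{fixed} bounded function of the next state, have eluder dimension at most $d$.
We prove that the family of transitions is then approximately a union of $\exp\tilde O(d^3)$ translated linear MDP families of dimension $d$, even when it is nonlinear and has infinite Kolmogorov dimension.
We deduce that posterior sampling has expected regret $\tilde O(\Lambda d^2\sqrt T)$ on a single trajectory of length $T$ without resets, where $\Lambda$ bounds the span of the optimal bias.
A similar bound holds for episodes with adaptively chosen initial states.
The bounds apply to every prior.
They need no covering number, Lipschitz constant or Bellman completeness, and do not depend on the number of states or actions.
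\end{abstract}

\section{Introduction}

An agent that controls an unknown MDP must learn its dynamics while collecting rewards.
Without prior structure, its regret grows with the number of states and actions \cite{jaksch}.
A central aim of the theory is to replace these counts by a dimension.

For bandits, Russo and Van Roy \cite{rv13} proposed the \emph{eluder dimension}.
Osband and Van Roy \cite{ovr} carried it to MDPs.
They bounded the expected regret of \emph{posterior sampling for reinforcement learning} (PSRL) \cite{strens,orv} by $\tilde O(K\sqrt{d_Kd_ET})$, suppressing the noise level.
Here $d_E$ and $d_K$ are the eluder and Kolmogorov dimensions of the model, and $K$ is a Lipschitz constant for future values.
Their analysis needs episodic resets, and they asked whether these can be removed.

Later work studies the \emph{backups} $PV(s,a)=\E[V(s')\mid s,a]$ directly, in two different ways.
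Ayoub et al.\ \cite{ayoub} treat the value function $V$ as part of the input, and bound the eluder dimension and covering number of the maps $(s,a,V)\mapsto PV(s,a)$.
This suits parametric models such as linear mixtures.
Wang et al.\ \cite{wang} require the backups of all value functions to lie in one class of small eluder dimension and covering number.
This suits linear MDPs \cite{jin20}, whose models have infinitely many parameters.
More abstract frameworks \cite{jin21,du,foster} contain both examples, by assuming a joint condition across hypotheses together with a bound on the size of the hypothesis class.

Without resets, optimistic algorithms attain $\sqrt T$ regret for linear MDPs \cite{wei21}, for linear mixtures \cite{wu}, and under a generalized eluder condition with bounded covering number \cite{he}.
The guarantees we know for posterior sampling in this setting concern finite MDPs \cite{ouyang,xu} or special parameterizations \cite{theocharous}.
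For finite episodic MDPs, Goo and Hong \cite{goo} recently analyzed its minimax optimality under arbitrary priors.

We ask how much of this structure is needed.
Once $V$ is fixed, predicting $V(s')$ is a scalar problem of the kind studied for bandits.
We assume only that each of these problems, taken separately, has small eluder dimension.
The prediction class may change with $V$, and the model family may have infinite covering numbers.
We show that this is enough for PSRL to attain $\sqrt T$ regret, with or without resets.

The difficulty is that PSRL uses a new value function with every sample, and a union of many classes of small eluder dimension can be arbitrarily complex.
We overcome this with a structure theorem.
Every family satisfying our assumption consists, approximately, of a part described by polynomially many bits plus a linear MDP.
Thus the two examples above are, in this sense, the only ingredients.
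Linearity is a conclusion here: scalar classes of small eluder dimension can be far from any generalized linear model \cite{li}.
The theorem is a nonlinear and approximate counterpart of Flanders' theorem on linear spaces of matrices of bounded rank \cite{flanders}.

\section{Problem formulation}

Let $\Sc$ and $\Ac$ be state and action spaces and put $\Xc=\Sc\times\Ac$.
At $x\in\Xc$, an MDP $M$ produces a reward in $[0,1]$ with mean $\rb^M(x)$ and a successor with law $P^M(\cdot\mid x)$.
The true MDP $M^*$ belongs to a known family $\Mc$, whose mean rewards form the class $\Rc$ and whose transitions form the class $\Pc$.
At time $t$ the agent plays $x_t=(s_t,a_t)$ and observes a reward $r_t$ and a successor $s_t'$.
The history $H_t$ consists of $s_t$ and all earlier observations and random draws of the agent.

We write $\|\cdot\|$ for the supremum norm of a function or vector, and $\Bc$ for the measurable $V:\Sc\to[-1,1]$.
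For a signed measure $\nu$ we put $\|\nu\|_1=\sup_{V\in\Bc}\int V\,d\nu$.
We write $PV(x)=\int V\,dP(\cdot\mid x)$ and $\Pc V=\{PV:P\in\Pc\}$.
As is customary, we assume that optimal policies exist and that suprema over actions and selections of models are measurable.
This is automatic for finite $\Ac$ and countable $\Mc$, and no bound depends on their sizes.
Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ also hides logarithms.

We consider two settings, each with a scale $\Lambda\ge1$.

\paragraph{Without resets.}
Here $s_{t+1}=s_t'$ for all $t$.
We assume that each $M\in\Mc$ has a gain $J^M\in[0,1]$ and a bias $h^M:\Sc\to[0,\Lambda]$ satisfying
\begin{equation}\label{eq:acoe}
J^M+h^M(s)=\sup_a\,\big[\rb^M+P^Mh^M\big](s,a).
\end{equation}
We define $\Reg(T)=TJ^{M^*}-\sum_{t\le T}r_t$.

\paragraph{With episodes.}
Here $T$ is a multiple of the horizon $\tau$, and the state is reset at the times $t_k=(k-1)\tau+1$.
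The initial state $s_{t_k}$ may be any randomized function of the past.
The optimal values are $V^M_{\tau+1}=0$ and $V^M_i(s)=\sup_a[\rb^M+P^MV^M_{i+1}](s,a)$.
We assume $\sup V_i^M-\inf V_i^M\le\Lambda$ for all $M$ and $i$, which always holds with $\Lambda=\tau$.
We define $\Reg(T)=\sum_kV_1^{M^*}(s_{t_k})-\sum_{t\le T}r_t$.

\section{Main results}

PSRL draws a model from the posterior every $\tau$ steps and acts optimally for it.
With episodes it is exactly the algorithm analyzed in \cite{ovr}.
Without resets it plans with discounting, as in \cite{xu}, and we resample on the fixed schedule $t_k=(k-1)\tau+1$.

\begin{algorithm}[h]
\caption{PSRL with period $\tau$}
\begin{algorithmic}[1]
\For{$k=1,2,\ldots$}
\State draw $M_k$ from the posterior distribution of $M^*$ given $H_{t_k}$
\State plan for $M_k$, with horizon $\tau$ if there are episodes and discount $1-1/\tau$ otherwise
\State follow the optimal policy of $M_k$ for $\tau$ steps
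\EndFor
\end{algorithmic}
\end{algorithm}

Our measure of complexity is the \emph{backup dimension}
\[
\dim_B(\Pc,\alpha):=\sup_{V\in\Bc}\dim_E(\Pc V,\alpha),
\]
where $\dim_E$ is the eluder dimension, recalled in Section \ref{sec:eluder}.
The supremum is outside the dimension, so one function $V$ must serve for a whole eluder sequence.
In the regret bounds, $T\ge2$ and $d\ge1$ is an integer with
\begin{equation}\label{eq:d}
\dim_E(\Rc,T^{-3})\le d\qquad\text{and}\qquad\dim_B(\Pc,T^{-3})\le d.
\end{equation}

\begin{theorem}[Expected regret without resets]\label{thm:main}
Let $M^*$ be drawn from any prior on $\Mc$.
Under \eqref{eq:acoe} and \eqref{eq:d}, PSRL with this prior and $\tau=\lceil\sqrt T\rceil$ satisfies
\[
\E[\Reg(T)]=O\big(\Lambda\,d^2\sqrt T\,\log^{3/2}T\big).
\]
\end{theorem}

\begin{theorem}[Expected regret with episodes]\label{thm:epi}
Let $M^*$ be drawn from any prior on $\Mc$.
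In the episodic setting, under \eqref{eq:d}, PSRL with this prior satisfies
\[
\E[\Reg(T)]=O\big(\Lambda\,d^{3/2}\sqrt{(d+\tau)T}\,\log T\big).
\]
\end{theorem}

The algorithm uses neither $d$ nor $\Lambda$.
Theorem \ref{thm:main} does not follow from Theorem \ref{thm:epi}: artificial episodes cost a further $\Lambda T/\tau$, which leads only to the rate $T^{2/3}$.
Both theorems rest on the following description of $\Pc$.

\begin{theorem}[Structure of families with small backup dimension]\label{thm:structure}
Let $d\ge1$ be an integer, let $0<\alpha\le1$, and suppose $\dim_B(\Pc,\alpha)\le d$.
Put $\ell=\log(2d/\alpha)$.
The following hold for some $\epsilon=O(d^5\ell\alpha)$.
\begin{enumerate}
\item[(a)] There is a list of pairs $(P_c,\phi_c)_{c\in\Cc}$, with $P_c\in\Pc$, $\phi_c:\Xc\to[-2,2]^d$ and $\log|\Cc|=O(d^3\ell^2)$, with this property.
For every $P\in\Pc$ there are $c\in\Cc$ and signed measures $\nu_1,\ldots,\nu_d$ with $\|\nu_j\|_1\le12d^2$ such that
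\[
\sup_{x\in\Xc}\Big\|P(\cdot\mid x)-P_c(\cdot\mid x)-\sum_{j=1}^d\phi_{c,j}(x)\,\nu_j\Big\|_1\le\epsilon.
\]
\item[(b)] There are a set $\Pc_0\subseteq\Pc$ and a set $\Gc$ of functions on $\Xc$, with $\log|\Pc_0|+\log|\Gc|=O(d^2\ell^2)$, with this property.
For every $P\in\Pc$ there is $P_0\in\Pc_0$ such that
\[
\sup_{V\in\Bc}\ \min_{g\in\Gc}\ \|PV-P_0V-g\|\le\epsilon.
\]
\end{enumerate}
\end{theorem}

Part (a) says that infinite Kolmogorov dimension can enter only through the measures of a linear MDP.
Part (b) says that, for any one value function, the unknown dynamics act like one of finitely many known dynamics with one of finitely many extra rewards.

The simplest application is a parametric model with a nonparametric correction.

\begin{corollary}[Semiparametric models]\label{cor:semi}
Suppose the mean rewards lie in a linear space of dimension $p$, and every transition has the form
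\[
P(\cdot\mid x)=\sum_{i=1}^p\theta_iP_i(\cdot\mid x)+\sum_{j=1}^p\phi_j(x)\,\nu_j,
\]
with known $P_i,\phi_j$, unknown numbers $\theta_i$ and unknown signed measures $\nu_j$.
Under \eqref{eq:acoe}, PSRL without resets has expected regret $\tilde O(\Lambda p^2\sqrt T)$ for every prior.
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:main} with Proposition \ref{prop:affine}.
\end{proof}

The same analysis gives a guarantee without a prior, though not by an efficient algorithm.

\begin{corollary}[Worst-case regret]\label{cor:freq}
There is an optimistic algorithm, depending on $\Mc$, whose expected regret satisfies the bounds of Theorems \ref{thm:main} and \ref{thm:epi} for every fixed $M^*\in\Mc$.
\end{corollary}

Appendix \ref{app:vector} extends the regret bounds to the vector-valued eluder dimension of \cite{ovr}.
This brings in nonlinear systems with Gaussian noise.

\section{Eluder dimension}\label{sec:eluder}

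\begin{mydef}[Eluder dimension \cite{rv13,ovr}]
Let $\Fc$ be a class of functions from $\Xc$ to $\R^q$.
A sequence $x_1,\ldots,x_n$ is \emph{$u$-independent} if for each $i$ there are $f,f'\in\Fc$ with
\[
\sum_{j<i}\|f(x_j)-f'(x_j)\|_2^2\le u^2\qquad\text{and}\qquad\|f(x_i)-f'(x_i)\|_2>u.
\]
We write $\dim_E(\Fc,\alpha)$ for the greatest length of a sequence that is $u$-independent for some $u\ge\alpha$.
\end{mydef}

Outside the appendices we use only $q=1$.
For a single class, the eluder dimension already controls covering numbers.
The binary case of this observation appears in \cite{hanneke}.

\begin{lemma}[Covering one class]\label{lem:cover}
Let $0<\alpha\le1\le C$.
Suppose $\Fc$ takes values in $[-C,C]^q$ and $\dim_E(\Fc,\alpha)\le d$.
Then $\Fc$ splits into at most $(3C\sqrt{dq}/\alpha)^{dq}$ parts, such that two functions in the same part are everywhere within Euclidean distance $\alpha$.
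\end{lemma}
\begin{proof}
Begin with one part.
Whenever a part contains two functions more than $\alpha$ apart at some $x$, split it according to the cube of side $\alpha/\sqrt{dq}$ containing $f(x)$.
Functions that stay together differ by at most $\alpha/\sqrt d$ at $x$.
Hence $d+1$ splits along a branch would give an $\alpha$-independent sequence of length $d+1$.
So the tree has depth at most $d$, and each node has at most $(3C\sqrt{dq}/\alpha)^q$ children.
\end{proof}

We also use barycentric spanners \cite{ak}.
Every bounded subset of $\R^p$ contains a basis of its span in which each of its points has coefficients in $[-2,2]$.
To see this, choose a basis whose absolute determinant is at least half the supremum, and apply Cramer's rule.
We call such a basis a \emph{spanner}.

\subsection{Backup dimension of specific families}

\begin{prop}[Comparison with earlier dimensions]\label{prop:compare}
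Each of the following is an upper bound on $\dim_B(\Pc,\alpha)$:
\begin{enumerate}
\item[(i)] the eluder dimension at precision $\alpha$ of the maps $(x,V)\mapsto PV(x)$ on $\Xc\times\Bc$;
\item[(ii)] $\dim_E(\Fc,\alpha)$, for any class $\Fc$ containing $\Pc V$ for every $V\in\Bc$.
\end{enumerate}
\end{prop}
\begin{proof}
An independent sequence for $\Pc V$ is one for either larger class.
\end{proof}

Quantity (i) is the dimension of \cite{ayoub}, taken here over all bounded value functions.
Quantity (ii) is the dimension of \cite{wang}, for known rewards and up to scaling.

\begin{prop}[Affine classes]\label{prop:affine}
If a class $\Fc$ of functions bounded by $1$ lies in an affine space of dimension $p\ge1$, then $\dim_E(\Fc,\alpha)=O(p\log(2p/\alpha))$ for $\alpha\le1$.
The same bound holds for $\dim_B(\Pc,\alpha)$ if each $\Pc V$ lies in such a space, which may depend on $V$.
\end{prop}
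\begin{proof}
Translate $\Fc$ by one of its members, and take a spanner of the evaluation functionals on its span.
This gives at most $p$ points $x_j$ with $f(x)=\sum_ja_j(x)f(x_j)$ for all $f$ in the span, where $|a_j(x)|\le2$.
The translated class is therefore linear, with features and parameters of Euclidean norm at most $2\sqrt p$.
The bound for linear classes \cite{rv13}, \cite[Proposition 2]{ovr} applies.
\end{proof}

Both comparisons in Proposition \ref{prop:compare} can be infinitely loose at once.
Consider a walk on the integers with unknown drift, which with probability $1/2$ instead jumps according to an arbitrary unknown law.
Each $\Pc V$ lies in an affine plane, so the backup dimension is $O(\log(2/\alpha))$.
Taking $V$ to be indicators of single states shows that (i) and (ii) are infinite for small $\alpha$.
So are the covering numbers of $\Pc$ in $\|\cdot\|_1$.

\section{Structure of the model family}\label{sec:structure}

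This section proves Theorem \ref{thm:structure}.
Set
\[
D=d+1,\qquad\eta=\alpha/D,\qquad\kappa=2D^2,\qquad\zeta=\kappa\eta=2D\alpha.
\]
For a finite list $Z$ of points in $\Xc$, let $f|_Z$ be the vector of values of $f$ on $Z$, and let $|f|_Z$ be its largest absolute entry.
An empty maximum is zero.

\subsection{Anchor points}

We first find a few points that control the difference of two models everywhere.
The idea is to add up test functions chosen so that they do not interfere with one another.

\begin{lemma}[Anchors]\label{lem:anchor}
There are a list $Z$ of at most $d$ points, a function $S$ with $\|S\|\le d$, and a linear map $\lambda$ given by integration against at most $d^2$ finite signed measures, with the following property.
If $P,P'\in\Pc$ and $\Delta=P-P'$ satisfies $|\Delta S|_Z\le\eta$, then every bounded $V$ satisfies
\begin{equation}\label{eq:anchor}
\|\Delta V\|\le\kappa\max\big\{\eta\|V\|,\ |\Delta V|_Z,\ \|\lambda V\|\big\}.
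\end{equation}
\end{lemma}
\begin{proof}
We build points $z_i$, differences of models $\Delta_i$ and functions $W_i\in\Bc$.
After $m\ge0$ steps, put
\[
Z_m=(z_1,\ldots,z_m),\qquad S_m=\sum_{i\le m}W_i,\qquad\lambda_mV=\big(\Delta_iV(z_j)\big)_{j\le i\le m}.
\]
Stop if $(Z_m,S_m,\lambda_m)$ has the stated property.
Otherwise some $\Delta$ with $|\Delta S_m|_{Z_m}\le\eta$ and some $V\ne0$ violate \eqref{eq:anchor}.
Rescale $V$ so that the maximum in \eqref{eq:anchor} equals $\eta$.
This gives $W\in\Bc$ and a point $z$ with
\[
|\Delta W|_{Z_m}\le\eta,\qquad\|\lambda_mW\|\le\eta,\qquad|\Delta W(z)|>\zeta.
\]
Replacing $W$ by $-W$ if necessary, we also have $|\Delta(S_m+W)(z)|>\zeta$.
Take $(z,\Delta,W)$ as the next triple.

Suppose that we complete $D$ steps.
For $j<i$,
\[
\Delta_iS_D(z_j)=\Delta_iS_{i-1}(z_j)+\Delta_iW_i(z_j)+\sum_{l>i}\Delta_iW_l(z_j).
\]
There are at most $D$ terms, and each has absolute value at most $\eta$.
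So $|\Delta_iS_D(z_j)|\le\alpha$.
On the diagonal,
\[
|\Delta_iS_D(z_i)|\ge|\Delta_iS_i(z_i)|-\sum_{l>i}|\Delta_iW_l(z_i)|>\zeta-D\eta\ge D\alpha.
\]
Thus $z_1,\ldots,z_D$ is $\alpha$-independent for the single class $\Pc(S_D/D)$.
Since $S_D/D\in\Bc$, this is impossible.
The construction therefore stops at some $m\le d$.
\end{proof}

Partition $\Pc$ into \emph{cells} according to the cube of side $\eta$ containing $PS|_Z$.
There are at most $\lceil2d/\eta\rceil^d$ cells, and \eqref{eq:anchor} holds for any two models in one cell.
Choose a center in each cell, and let $\Pc_0$ be the set of centers.

\subsection{Counting the residual functions}

Put $\Bc_0=\{V\in\Bc:\lambda V=0\}$.
On $\Bc_0$, Lemma \ref{lem:anchor} says that each difference within a cell has approximate rank at most $d$.
It says nothing yet about how the ranges of different models are related.
To compare $\Delta V$ with $\Delta'V'$, we will construct one function that behaves like $V$ under $\Delta$ and like $V'$ under $\Delta'$.

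Let $n$ be the least positive integer with $2^n>(n+1)\lceil4n/\eta\rceil^d$.
Then $n\ge2$ and $n=O(d\ell)$.

\begin{lemma}[Few residual functions]\label{lem:residual}
Fix a cell with center $P_0$.
The class of functions $(P-P_0)V$, with $P$ in the cell and $V\in\Bc_0$, contains a $4n\zeta$-cover of itself of size $\exp O(d^2\ell^2)$.
\end{lemma}
\begin{proof}
Divide $[-2,2]^{|Z|}$ into at most $Q=\lceil4/\eta\rceil^d$ cubes of side at most $\eta$.
Consider any $(2Q)^{n+1}$ pairs $(\Delta,V)$, where $\Delta=P-P_0$ with $P$ in the cell and $V\in\Bc_0$.
We show that two of the functions $\Delta V$ are within $4n\zeta$.
A maximal set of functions more than $4n\zeta$ apart is then the required cover.

\emph{Extracting a sequence.}
Keep a largest group of pairs whose vectors $\Delta V|_Z$ share a cube.
At least $2(2Q)^n$ pairs remain.
For $i=1,\ldots,n$, remove one remaining pair and call it $(\Delta_i,V_i)$.
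Among the other pairs $(\Delta,V)$, keep a largest group whose vectors $\Delta_iV|_Z$ share a cube.
Each round keeps at least a fraction $1/(2Q)$ of the pairs, so some pair $(\Delta_*,V_*)$ survives all rounds.
For each $i$ we have
\begin{align}
|\Delta_iV_i-\Delta_*V_*|_Z&\le\eta,\label{eq:same}\\
|\Delta_i(V-V')|_Z&\le\eta\qquad\text{for all }V,V'\in\{V_{i+1},\ldots,V_n,V_*\}.\label{eq:later}
\end{align}

\emph{Finding a relation.}
To each $I\subseteq\{1,\ldots,n\}$ assign its size and the vector $\sum_{l\in I}\Delta_*V_l|_Z\in[-2n,2n]^{|Z|}$.
By the choice of $n$, two distinct subsets have the same size and have vectors within $\eta$ of each other.
Removing their intersection leaves disjoint nonempty sets $I,I'$ with the same properties.
Let $i$ be the least element of $I\cup I'$, and name the sets so that $i\in I$.
Define
\[
W=V_*+\sum_{l\in I}V_l-\sum_{l\in I'}V_l.
\]
By construction, $|\Delta_*(W-V_*)|_Z\le\eta$.
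Also, $W-V_i$ is a sum of $|I'|\le n/2$ differences of the kind in \eqref{eq:later}, so $|\Delta_i(W-V_i)|_Z\le n\eta/2$.
Together with \eqref{eq:same}, these give $|(\Delta_i-\Delta_*)W|_Z\le2n\eta$.

\emph{Leaving the anchors.}
The functions $W-V_*$, $W-V_i$ and $W$ lie in the kernel of $\lambda$, and have norms at most $n$, $n$ and $2n$.
Each of $\Delta_*$, $\Delta_i$ and $\Delta_i-\Delta_*$ is a difference of two models in the cell.
Three applications of \eqref{eq:anchor} give
\[
\|\Delta_iV_i-\Delta_*V_*\|\le\|\Delta_i(V_i-W)\|+\|(\Delta_i-\Delta_*)W\|+\|\Delta_*(W-V_*)\|\le4n\zeta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}}

We take $\epsilon=70d^3n\zeta$, which is $O(d^5\ell\alpha)$.
Choose at most $d^2$ functions $e_l\in\Bc$ whose images form a spanner of $\lambda(\Bc)$.
Every $V\in\Bc$ can then be written as
\begin{equation}\label{eq:split}
V=\sum_la_le_l+V^\perp,\qquad|a_l|\le2,\qquad V^\perp\in3d^2\Bc_0.
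\end{equation}
The coefficients $a_l$ are linear in $\lambda V$ and do not depend on the model.
Below, $P_0$ is the center of the cell of $P$, and $\Delta=P-P_0$.

\emph{Part (b).}
Round each $a_l$ to a point $\hat a_l$ of a grid of mesh at most $\alpha$ in $[-2,2]$.
There are $\exp O(d^2\ell)$ possible functions $\hat V=\sum_l\hat a_le_l$, all in $2d^2\Bc$.
Rounding changes $\Delta V$ by at most $2d^2\alpha$.
For each $\hat V$, Lemma \ref{lem:cover} covers $\Pc\hat V$ to accuracy $2d^2\alpha$ with $\exp O(d\ell)$ functions.
Lemma \ref{lem:residual} covers the functions $\Delta V^\perp$ to accuracy $12d^2n\zeta$.
Let $\Gc$ consist of all sums of one element from each cover, minus $P_0\hat V$, over all cells and all $\hat V$.
It has the required size, and the total error is at most $16d^2n\zeta\le\epsilon$.

\emph{Part (a).}
For each $P$, choose functions $u_j\in\Bc_0$ such that the vectors $\Delta u_j|_Z$ form a spanner of $\{\Delta V|_Z:V\in\Bc_0\}$.
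Pad with zero functions and zero coefficients to have $d$ of them.
Then
\[
V^\perp=\sum_{j=1}^d\theta_ju_j+V',\qquad|\theta_j|\le6d^2,\qquad\Delta V'|_Z=0,\qquad\lambda V'=0,\qquad\|V'\|\le9d^3.
\]
Each $\theta_j$ is linear in $(\lambda V,\Delta V|_Z)$, so it is the integral of $V$ against a signed measure.
By \eqref{eq:anchor}, $\|\Delta V'\|\le9d^3\zeta$.
Let $\phi_j$ be an element of the cover in Lemma \ref{lem:residual} within $4n\zeta$ of $\Delta u_j$.
Then $\|\phi_j\|\le2$, and
\begin{equation}\label{eq:rep}
\Big\|\Delta V-\sum_la_l\Delta e_l-\sum_j\theta_j\phi_j\Big\|\le33d^3n\zeta.
\end{equation}

Label $P$ by its cell, by $\phi=(\phi_1,\ldots,\phi_d)$, and, for each $l$, by the part of $\Pc e_l$ that contains $Pe_l$ in Lemma \ref{lem:cover}.
There are $\exp O(d^3\ell^2)$ labels.
For each label $c$ that occurs, choose a model $P_c$ with that label, and let $\phi_c$ be its features.

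Suppose $P$ has label $c$, and subtract the approximation \eqref{eq:rep} for $P_c$ from that for $P$.
The terms involving the $e_l$ cancel up to $2d^2\alpha$.
Writing $\theta^c$ for the coefficients belonging to $P_c$, we obtain
\[
\Big\|(P-P_c)V-\sum_j(\theta_j-\theta_j^c)\phi_{c,j}\Big\|\le\epsilon\qquad\text{for all }V\in\Bc.
\]
Let $\nu_j$ be the signed measure representing $V\mapsto\theta_j-\theta^c_j$.
Then $\|\nu_j\|_1\le12d^2$, which proves (a). \qed

\paragraph{Covering numbers would not suffice.}
Let $\Sc=\{-1,1\}^{\mathbb N}$ and $\Ac=\mathbb N$.
Under $P_i$, the successor $y$ consists of independent fair signs, except that action $i$ forces $y_i=1$.
Then $P_iV(s,a)=\E V+\E[Vy_i]\,\mathbf 1\{a=i\}$, with expectations over fair signs.
By Bessel's inequality, each $\Pc V$ has an $\alpha$-cover of size at most $1+\alpha^{-2}$.
But $(P_i-P_j)y_i=\mathbf 1\{a=i\}$ for $j\ne i$, so no finite sets satisfy part (b) with $\epsilon<1/2$.
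Theorem \ref{thm:structure} is therefore false with log covering numbers in place of the eluder dimension.

\section{Confidence sets}\label{sec:conf}

From now on $\alpha=T^{-3}$.
We may assume $d^4\le T$, since otherwise our regret bounds follow from $\Reg(T)\le T$.
Theorem \ref{thm:structure} then holds with $\ell=O(\log T)$ and $\epsilon=O(T^{-3/2})$.

Fix a finite set $\Vc\subseteq\Bc$.
Suppose that at each time the agent names some $V_t\in\Vc$ before it sees $r_t$ and $s'_t$.
We need to fit every fixed function in $\Vc$.
We also need to fit the changing targets $V_t$, as in value-targeted regression \cite{ayoub}.
The structure theorem makes the second task possible at a cost logarithmic in $|\Vc|$.

\begin{prop}[Confidence sets for fixed and changing targets]\label{prop:conf}
There are numbers $\beta,\beta'\ge1$ with
\[
\beta=O(\log|\Vc|+d\log T),\qquad\beta'=O(d\beta\log T+d^3\log^2T),
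\]
and sets $\Mc_t\subseteq\Mc$ determined by $H_t$, with the following properties.
For every agent and every fixed $M^*\in\Mc$, with probability at least $1-T^{-2}$ we have $M^*\in\Mc_t$ for all $t\le T$.
Any $M,M'\in\Mc_t$ satisfy, with $\Delta=P^M-P^{M'}$,
\begin{equation}\label{eq:conf}
\sum_{j<t}(\rb^M-\rb^{M'})(x_j)^2\le\beta,\qquad\max_{V\in\Vc}\sum_{j<t}\Delta V(x_j)^2\le\beta,\qquad\sum_{j<t}\Delta V_j(x_j)^2\le\beta'.
\end{equation}
\end{prop}
\begin{proof}
We use the least squares bound of Appendix \ref{app:ls} a total of $|\Vc|+2$ times, each with failure probability $T^{-2}/(|\Vc|+2)$.
We write $P^*$ and $\rb^*$ for the true transitions and mean rewards.

\emph{Fixed targets.}
For $V\in\Vc$, let $\hat f_{t,V}$ be the least squares fit to the data $(x_j,V(s'_j))_{j<t}$ over the $\alpha$-cover of $\Pc V$ from Lemma \ref{lem:cover}.
Define $\hat r_t$ in the same way from the rewards.
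For a suitable $\beta$ of the stated order, outside the failure events, all $t$ and $V$ satisfy
\begin{equation}\label{eq:fixed}
\sum_{j<t}(\hat r_t-\rb^*)(x_j)^2\le\beta/4,\qquad\sum_{j<t}(\hat f_{t,V}-P^*V)(x_j)^2\le\beta/4.
\end{equation}

\emph{Changing targets.}
We build one forecaster for each $c\in\Cc$.
Write $\varphi_j=\phi_c(x_j)$, $\rho=1/(144d^5)$ and $\Sigma_t=\rho I+\sum_{j<t}\varphi_j\varphi_j^\top$.
Let $F^c_t$ be the projection onto $[-1,1]$ of
\[
P_cV_t(x_t)+\varphi_t^\top\Sigma_t^{-1}\sum_{j<t}\varphi_j\,\big(\hat f_{t,V_t}-P_cV_t\big)(x_j).
\]
This forecast is known before $s_t'$ is drawn.

Take the $c$ that Theorem \ref{thm:structure}(a) assigns to $P^*$, and fix $t$.
There is a vector $\theta$ with $\rho\|\theta\|_2^2\le1$ and $\|(P^*-P_c)V_t-\phi_c^\top\theta\|\le\epsilon$.
By \eqref{eq:fixed} we can write $(\hat f_{t,V_t}-P_cV_t)(x_j)=\varphi_j^\top\theta+w_j$ for $j<t$, where $\|w\|_2\le\sqrt\beta+\epsilon\sqrt T$.
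Hence
\begin{align*}
|F_t^c-P^*V_t(x_t)|&\le\epsilon+\Big|\varphi_t^\top\Sigma_t^{-1}\Big(\sum_{j<t}\varphi_jw_j-\rho\theta\Big)\Big|\\
&\le\epsilon+\big(\sqrt\beta+\epsilon\sqrt T+1\big)\sqrt{\varphi_t^\top\Sigma_t^{-1}\varphi_t}.
\end{align*}
The left side is also at most $2$.
The elliptical potential lemma \cite[Lemma 11]{aps} gives
\[
\sum_{t\le T}\min\{1,\varphi_t^\top\Sigma_t^{-1}\varphi_t\}\le2d\log(1+4T/\rho).
\]
So this forecaster has total squared error $O(d\beta\log T)$.

Let $\hat c_t$ minimize $\sum_{j<t}(F^c_j-V_j(s_j'))^2$ over $\Cc$.
Since $\log|\Cc|=O(d^3\log^2T)$, the last use of the least squares bound gives, for all $t$ and a suitable $\beta'$,
\begin{equation}\label{eq:changing}
\sum_{j<t}\big(F_j^{\hat c_t}-P^*V_j(x_j)\big)^2\le\beta'/4.
\end{equation}
Define $\Mc_t$ as the set of models that satisfy \eqref{eq:fixed} and \eqref{eq:changing} in place of $M^*$.
The triangle inequality gives \eqref{eq:conf}.
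\end{proof}

\subsection{Bounding the sum of errors}

The usual counting argument \cite{rv14,ovr} needs all the errors to come from one class.
We arrange this by sampling a few times and merging their value functions with random signs.
For $t$ in period $k$, write $\Delta_t=P^{M_k}-P^*$ and $\delta_t=\rb^{M_k}-\rb^*$.

\begin{lemma}[Counting large errors]\label{lem:count}
Suppose $M^*,M_k\in\Mc_{t_k}$ for every $k$.
Let $m=4d+1$ and $B=4m(m\beta+\beta')$.
For $u\ge m\alpha$, the number of $t\le T$ with $|\Delta_tV_t(x_t)|>u$ is at most $m(\tau+1)+B/u^2$.
The same holds with $\delta_t$ in place of $\Delta_tV_t$.
\end{lemma}
\begin{proof}
Fix the trajectory and suppose there are more such times.
Let $b=\lceil B/u^2\rceil$.
List these times in order, form $m$ consecutive groups of $b+\tau$ of them, and keep the first $b$ in each group as a \emph{block}.
If $t$ is in a block, all earlier blocks end before the period of $t$ begins.
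So \eqref{eq:conf} controls $\Delta_t$ on all earlier blocks.

Independently choose a uniform time $t(i)$ in block $i$ and a fair sign $\sigma_i$, for $i\le m$.
Put $W=\sum_i\sigma_iV_{t(i)}$.
Averaging over the signs gives
\begin{equation}\label{eq:random}
\E\sum_{j<i}\Delta_{t(i)}W(x_{t(j)})^2=\sum_{j<i}\sum_{l\le m}\E\,\Delta_{t(i)}V_{t(l)}(x_{t(j)})^2\le\frac{m\beta+\beta'}{b}\le\frac{u^2}{4m}.
\end{equation}
To check the first inequality, fix $l$ and consider $j\ne l$.
Then $t(j)$ is independent of $(t(i),t(l))$.
Averaging over $t(j)$ and summing over these $j$ gives at most $\beta/b$, by the second bound in \eqref{eq:conf}.
The terms with $l=j$ total at most $\beta'/b$, by the third bound.

The estimate \eqref{eq:random} has a factor $m$ to spare, and we use it to shorten the blocks.
Run the same construction with $b=\lceil B/(mu^2)\rceil$.
It needs $m(b+\tau)\le m(\tau+1)+B/u^2$ times, which we have, and it gives
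\begin{equation}\label{eq:short}
\E\sum_{j<i}\Delta_{t(i)}W(x_{t(j)})^2\le\frac{m\beta+\beta'}{b}\le\frac{u^2}{4}.
\end{equation}
Only this choice of $b$ is used below.

Call $i$ \emph{good} if the sum inside the expectation in \eqref{eq:short} is at most $u^2$ and $|\Delta_{t(i)}W(x_{t(i)})|>u$.
The first condition fails with probability at most $1/4$.
The second holds for at least one value of $\sigma_i$, whatever the other choices are.
So $i$ is good with probability at least $1/4$, and some outcome has more than $d$ good indices.
Their points form a $(u/m)$-independent sequence for $\Pc(W/m)$.
Since $W/m\in\Bc$ and $u/m\ge\alpha$, this contradicts \eqref{eq:d}.

For rewards, replace $\Delta_{t(i)}W$ by $\delta_{t(i)}$ and use the first bound in \eqref{eq:conf}.
The good points are then $u$-independent for $\Rc$.
\end{proof}

\begin{prop}[Total error]\label{prop:sum}
If $M^*,M_k\in\Mc_{t_k}$ for every $k$, then
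\[
\sum_{t\le T}\big(|\delta_t(x_t)|+|\Delta_tV_t(x_t)|\big)=O\Big(d\tau+\sqrt{\big(d^2\log|\Vc|\log T+d^4\log^2T\big)\,T}\Big).
\]
\end{prop}
\begin{proof}
Each of the two sums is the integral over $u\in[0,2]$ of the number of its terms that exceed $u$.
Let $u_0=\sqrt{B/T}$, which is at least $m\alpha$.
Bound this number by $T$ for $u<u_0$, and by Lemma \ref{lem:count} otherwise.
The integral is at most $2m(\tau+1)+2\sqrt{BT}$.
Now substitute $\beta$ and $\beta'$.
\end{proof}

\section{Analysis}

It remains to choose $\Vc$ and to express regret through the errors in Proposition \ref{prop:sum}.

\subsection{Covering the value functions}

Without resets, put $\gamma=1-1/\tau$.
Let $V^M_\gamma$ be the optimal discounted value, and let $U^M=V_\gamma^M-J^M/(1-\gamma)$.
The discounted Bellman equation becomes
\begin{equation}\label{eq:disc}
J^M+U^M(s)=\sup_a\,\big[\rb^M+\gamma P^MU^M\big](s,a).
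\end{equation}
We recall a standard comparison with the bias \cite{wei20}.
The map $U\mapsto\sup_a[\rb^M+\gamma P^MU]-J^M$ is a monotone contraction.
By \eqref{eq:acoe}, it does not increase $h^M\ge0$ and does not decrease $h^M-\Lambda\le0$.
Its fixed point lies between these functions, so $\|U^M\|\le\Lambda$.

The \emph{planning values} of $M$ are $U^M$ without resets, and $V_2^M,\ldots,V_{\tau+1}^M$ with episodes.

\begin{lemma}[Few value functions]\label{lem:values}
There is a finite $\Vc\subseteq\Bc$ such that every planning value of every $M\in\Mc$ is, up to an additive constant, within $O(\Lambda/T)$ of $\Lambda V$ for some $V\in\Vc$.
Without resets and with $\tau=\lceil\sqrt T\rceil$, we can take $\log|\Vc|=O(d^2\log^2T)$.
With episodes, we can take $\log|\Vc|=O(\tau d\log T)$.
\end{lemma}
\begin{proof}
\emph{Without resets.}
Label $M$ by four items: the part of $\Rc$ containing $\rb^M$ in Lemma \ref{lem:cover}, the grid interval of length $\alpha$ containing $J^M$, and the $P_0$ and $g$ that Theorem \ref{thm:structure}(b) assigns to $P^M$ and $U^M/\Lambda$.
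There are $\exp O(d^2\log^2T)$ labels.
If $M$ and $M'$ share a label, then $g$ cancels and
\[
\|P^MU^M-P^{M'}U^{M'}\|\le\|P_0(U^M-U^{M'})\|+2\Lambda\epsilon\le\|U^M-U^{M'}\|+2\Lambda\epsilon.
\]
Equation \eqref{eq:disc} now gives $\|U^M-U^{M'}\|\le2\alpha+2\Lambda\epsilon+\gamma\|U^M-U^{M'}\|$.
Therefore
\[
\|U^M-U^{M'}\|\le2\tau(\alpha+\Lambda\epsilon)=O(\Lambda/T).
\]
Let $\Vc$ contain $U^M/\Lambda$ for one model of each label.

\emph{With episodes.}
Choose $\hat r$ within $\alpha$ of $\rb^M$ from a fixed cover of $\Rc$, and put $\hat V_{\tau+1}=0$.
Suppose $\hat V_{i+1}$ lies in $\Lambda\Bc$ after subtracting the midpoint of its range.
By Lemma \ref{lem:cover}, $\Pc\hat V_{i+1}$ has a $\Lambda\alpha$-cover of size $\exp O(d\log T)$, which we fix as a function of $\hat V_{i+1}$.
Choose $\hat f$ in this cover within $\Lambda\alpha$ of $P^M\hat V_{i+1}$, and set $\hat V_i(s)=\sup_a[\hat r+\hat f](s,a)$.

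Each step adds at most $2\Lambda\alpha$ to the error, so $\|\hat V_i-V_i^M\|\le2\Lambda\alpha\tau\le2\Lambda/T^2\le\Lambda/2$.
In particular, the centered $\hat V_i$ lies in $\Lambda\Bc$ and the induction continues.
Let $\Vc$ contain all centered functions that can arise, divided by $\Lambda$.
Each is determined by $i$ and at most $\tau+1$ choices from the covers.
\end{proof}

\subsection{Regret}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:epi}]
Let $t$ be the $i$th step of period $k$.
Put $U_t=U^{M_k}$ without resets and $U_t=V^{M_k}_{i+1}$ with episodes.
Let $V_t\in\Vc$ be its approximation from Lemma \ref{lem:values}.
Since $\Delta_t$ annihilates constants,
\[
\Gamma:=\sum_{t\le T}\big(|\delta_t(x_t)|+|\Delta_tU_t(x_t)|\big)\le\Lambda\sum_{t\le T}\big(|\delta_t(x_t)|+|\Delta_tV_t(x_t)|\big)+O(\Lambda).
\]

We use the posterior sampling identity \cite{rv14,orv}: given $H_{t_k}$, the models $M_k$ and $M^*$ have the same law.
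As $\Mc_{t_k}$ is determined by $H_{t_k}$, each $M_k$ misses it with probability at most $T^{-2}$.
So the hypothesis of Proposition \ref{prop:sum} fails with probability at most $(T+1)/T^2$.
We always have $\Gamma\le3\Lambda T$, and hence
\begin{equation}\label{eq:gamma}
\E\Gamma=O\Big(\Lambda d\tau+\Lambda\sqrt{\big(d^2\log|\Vc|\log T+d^4\log^2T\big)\,T}\Big).
\end{equation}

Without resets, the action $a_t$ attains the supremum in \eqref{eq:disc} for $M_k$.
Since $\|U_t\|\le\Lambda$,
\[
J^{M_k}-\rb^*(x_t)\le\delta_t(x_t)+\Delta_tU_t(x_t)+\frac\Lambda\tau+\big[P^*U_t(x_t)-U_t(s_{t+1})\big]+\big[U_t(s_{t+1})-U_t(s_t)\big].
\]
The first bracket has mean zero.
The second telescopes to at most $2\Lambda$ in each period.
The periods have deterministic lengths and $\E J^{M_k}=\E J^{M^*}$, so
\[
\E[\Reg(T)]\le\E\Gamma+\Lambda T/\tau+2\Lambda\lceil T/\tau\rceil.
\]

With episodes, summing the Bellman equations of $M_k$ over episode $k$ gives
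\[
V_1^{M_k}(s_{t_k})-\sum_t\rb^*(x_t)=\sum_t\big(\delta_t+\Delta_tU_t\big)(x_t)+\sum_t\big[P^*U_t(x_t)-U_t(s'_t)\big].
\]
The last sum has mean zero, and $\E V_1^{M_k}(s_{t_k})=\E V_1^{M^*}(s_{t_k})$.
So $\E[\Reg(T)]\le\E\Gamma$.

Both theorems follow from \eqref{eq:gamma} and the sizes of $\Vc$ in Lemma \ref{lem:values}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:freq}]
Choose $M_k\in\Mc_{t_k}$ to maximize $J^M$, or $V_1^M(s_{t_k})$ with episodes, to within $1/T$.
If the set is empty, choose any model.
With probability at least $1-T^{-2}$, every confidence set contains $M^*$.
On that event Proposition \ref{prop:sum} applies, and the objective of each $M_k$ is at least that of $M^*$ minus $1/T$.
These facts replace the two uses of the posterior sampling identity, at a cost of $O(\Lambda)$.
\end{proof}

\section{Conclusion}

Small eluder dimension for each fixed prediction target forces a rigid structure on a family of transition models.
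That structure gives posterior sampling $\sqrt T$ regret with no separate bound on the Kolmogorov dimension, no Lipschitz condition and no resets.

The results have limits.
The exponent of $T$ is optimal, but we have not determined that of $d$.
Linear bandits \cite{rt} show that it is at least $1$, and we prove that it is at most $2$.
Specialized analyses are sharper for pure linear MDPs and linear mixtures.
Because we measure dimension at precision $T^{-3}$, the bounds are useful when it grows slowly as the precision shrinks.
Finally, like \cite{ovr}, we assume access to posterior samples and to a planner.
The structure theorem is used only in the analysis, and we do not know when its decomposition can be computed efficiently.

\appendix

\section{Least squares over a finite set}\label{app:ls}

This is the martingale argument of \cite{rv14,ovr}, stated for forecasters that may depend on the past.
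Observations in $[-1,1]$ satisfy its noise condition by Hoeffding's lemma.

\begin{lemma}[Least squares]\label{lem:ls}
Let $Y_t=f_t+\xi_t\in\R^q$ be adapted, with $f_t$ predictable and $\E[e^{\langle v,\xi_t\rangle}\mid\text{past}]\le e^{\|v\|_2^2/2}$ for all $v$.
Let $F^1,\ldots,F^N$ be predictable sequences, and let $\hat c_t$ minimize $\sum_{j<t}\|F_j^c-Y_j\|_2^2$.
With probability at least $1-\delta$, for all $t$,
\[
\sum_{j<t}\|F_j^{\hat c_t}-f_j\|_2^2\le3\min_c\sum_{j<t}\|F_j^c-f_j\|_2^2+16\log(2N/\delta).
\]
\end{lemma}
\begin{proof}
Put $L=\log(2N/\delta)$, $A_t^c=\sum_{j<t}\|F_j^c-f_j\|_2^2$ and $G^c_t=\sum_{j<t}\langle F_j^c-f_j,\xi_j\rangle$.
The processes $\exp(\pm G_t^c/2-A_t^c/8)$ are nonnegative supermartingales.
By the maximal inequality and a union bound, with probability at least $1-\delta$ we have $|G^c_t|\le A^c_t/4+2L$ for all $c$ and $t$.
The loss of $F^c$ minus that of $f$ equals $A^c_t-2G^c_t$, so it lies between $A^c_t/2-4L$ and $3A^c_t/2+4L$.
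Comparing $\hat c_t$ with any $c$ proves the claim.
\end{proof}

\section{Vector-valued predictions}\label{app:vector}

Sometimes other features of the next state are more informative than its value.
Let $\psi:\Sc\to\R^q$ satisfy $\|P\psi(x)\|_2\le C_\psi$, where $C_\psi\ge1$.
Suppose $\psi(s')-P\psi(x)$ satisfies the noise condition of Lemma \ref{lem:ls} for every $P$ and $x$.

\begin{theorem}[Regret with auxiliary features]\label{thm:vector}
In \eqref{eq:d}, replace each class $\Pc V$ by the vector-valued class $\{(P\psi,PV):P\in\Pc\}$.
Then Theorems \ref{thm:main} and \ref{thm:epi} hold with their bounds multiplied by $\sqrt q$ and by factors logarithmic in $q$, $C_\psi$ and $T$.
\end{theorem}
\begin{proof}
We begin with a thinning observation.
Suppose a sequence satisfies the definition of $u$-independence for a class $\Fc$, except that the sums are bounded by $2u^2$.
Keep each point independently with probability $1/4$.
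By Markov's inequality, each point has probability at least $1/8$ of being kept and having a sum of at most $u^2$ over its kept predecessors.
So the original length is at most $8\dim_E(\Fc,u)$.

We may assume $T\ge4$ and $d^4\le T$.
Taking $V=0$, Lemma \ref{lem:cover} splits $\Pc$ into $\exp\tilde O(dq)$ parts on which $P\psi$ varies by at most $\alpha$.
Let $\alpha_1=3\sqrt d\,\alpha$.
On each part, the scalar backup dimension at precision $\alpha_1$ is at most $8d$.
Indeed, a $u$-independent sequence of length $8d+1$ with $u\ge\alpha_1$ would have sums at most $u^2+8d\alpha^2\le2u^2$ in the vector-valued class, contradicting the thinning bound.

Apply Theorem \ref{thm:structure} and Lemmas \ref{lem:cover} and \ref{lem:values} to each part with parameters $(8d,\alpha_1)$, and take unions over the parts.
We still have $\epsilon=O(T^{-3/2})$, $4\alpha_1\tau\le1$ and $\alpha_1\tau=O(1/T)$, so the same approximation guarantees hold.
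Taking unions adds $\tilde O(dq)$ to each log cardinality.
Thus Proposition \ref{prop:conf} holds with $\beta$ increased by $\tilde O(dq)$ and $\beta'$ by $\tilde O(d^2q)$.

Add to the confidence sets a least squares constraint for $\psi$.
By Lemmas \ref{lem:cover} and \ref{lem:ls}, any two members of $\Mc_t$ then satisfy $\sum_{j<t}\|\Delta\psi(x_j)\|_2^2\le\beta_\psi$, with $\beta_\psi=\tilde O(dq)$.
In Lemma \ref{lem:count}, add $m^2\sum_{j<i}\|\Delta_{t(i)}\psi(x_{t(j)})\|_2^2$ to the sum in \eqref{eq:short}.
Its expectation is at most $m^2\beta_\psi/b$.
The good points are now $(u/m)$-independent for the vector-valued class with $V=W/m$.
So the lemma holds with $B=4m(m\beta+\beta'+m^2\beta_\psi)$.
Altogether $B$ grows by $\tilde O(d^4q)$, and the rest of the analysis is unchanged.
\end{proof}

For example, let $s'=f(x)+N(0,\sigma^2I_q)$, where $f$ lies in a uniformly bounded class $\Fc$, and take $\psi(s')=s'/\sigma$.
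Pinsker's inequality gives $|(P-P')V(x)|\le\|(P-P')\psi(x)\|_2$ for $V\in\Bc$.
By the thinning observation, each vector-valued class has eluder dimension at most $8\dim_E(\Fc,\sigma\alpha/\sqrt2)$ at precision $\alpha$.
So, with Gaussian noise and bounded bias span, the models of \cite{ovr} admit $\sqrt T$ regret for PSRL without resets, with a prefactor polynomial in the span, the state dimension and the eluder dimensions.

\end{document}
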